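# The Limits of Decomposition in One-Round Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposition saves memory in an imperfect information game by keeping a trunk and handling one subgame at a time. When there is no small trunk, one might hope to save the memory some other way. We prove unconditional lower bounds that limit such savings on each information structure separately.

We study two-player zero-sum games with one round of play. Chance picks one of $N$ equally likely deals, and each player sees a private type and chooses among at least $C\log^2N$ actions. The structure is fixed and the payoffs are the input. Let $\tau_w$ be the size of the smallest trunk that leaves subgames of size at most $w$. The following hold up to polylogarithmic factors, at error at most $\tau_w/N$.

First, rebuilding an equilibrium by local computations that each read $w$ deals, with no deal read by more than $h$ of them, requires a summary of $\tau_w/h$ bits. Decomposition attains this at $h=1$, given polylogarithmically many actions and inverse polynomial error. Second, any solver with $T$ payoff queries and $M$ bits of memory has $(T+w)M\ge w\tau_w$. Consequently, when each type has $N^{o(1)}$ deals and actions, decomposition attains the best memory exponent of any almost linear time solver at errors $N^{-o(1)}$.

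## Introduction

A perfect information game can be solved with memory proportional to its depth, because every state begins an independent subgame. Burch, Johanson, and Bowling (2014) recovered much of this saving under imperfect information. Their re-solving method rebuilds a subgame strategy from a short summary, and their algorithm CFR-D solves a game while holding only the trunk and one subgame. When the game splits evenly, storage falls to about the square root of its size.

Whether such a split exists depends on who knows what. Later work nested the method (Moravčík et al. 2017; Brown and Sandholm 2017), replaced stored counterfactual values with regularisation (Sokota et al. 2023), and searched overlapping regions that are not closed under common knowledge (Zhang and Sandholm 2021). This raises a converse question. Is there an information structure that decomposes badly, but on which another method saves as much memory?

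For one-round games we give three answers.

1. **Re-solving.** On every structure, the smallest trunk determines the trade-off between summary size and re-solved region size, up to polylogarithmic factors (Theorems 1 and 2). This assumes inverse polynomial error below a stated threshold, and that the number of actions and the overlap between regions are polylogarithmic. The summary may contain anything, and the regions need not be subgames.
2. **Solving.** On every structure, a large trunk forces a time–space trade-off on all sufficiently accurate solvers (Theorem 3).
3. **A converse.** If each type belongs to few deals, any fast solver with little memory can be replaced by plain decomposition, with a bounded loss in memory and accuracy (Theorem 4).

The lower bounds are asymptotic, need at least $C\log^2N$ actions per type, and concern worst-case payoffs. They apply to producing strategies, rather than just the game value.

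We use the method of Borodin and Cook (1982), which gives time–space bounds for specific problems such as Fourier transforms and matrix products (Yesha 1984; Abrahamson 1991; Klauck, Špalek, and de Wolf 2007; Beame, Kornerup, and Whitmeyer 2024). Here we cannot choose the structure, so we must fit a hard problem inside whichever one is given. The closest result in spirit is by Marx (2010), who used flows to embed hard constraint satisfaction problems in arbitrary graphs of large treewidth. We borrow that idea. His bounds concern running time and assume the exponential time hypothesis. We know of no earlier memory lower bound for game solving that applies to each information structure.

## Notation and Background

An *information structure* is a bipartite multigraph $G$ with $N\ge2$ edges and no isolated vertices. The vertices on the two sides are the *types* of players 1 and 2. The edges are *deals*.

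Chance picks a deal $e$ uniformly, and each player observes their own endpoint. The players then simultaneously choose one of $a$ actions each. Player 1 pays player 2 the corresponding entry of a matrix $U_e\in[-1,1]^{a\times a}$. This is a perfect recall game with one information set per type.

A profile $\sigma$ gives a distribution $\sigma(v)$ over actions for each type $v$. A strategy is *$\epsilon$-optimal* if it guarantees the game value to within $\epsilon$. An *$\epsilon$-solution* is a profile of two $\epsilon$-optimal strategies.

Algorithms may depend arbitrarily on $G$, $a$, and $\epsilon$. They access the payoffs by *queries*, each of which returns a whole matrix $U_e$. Computation and a shared random string are free. An algorithm has *error $\epsilon$* if, for all payoffs, it produces an $\epsilon$-solution with probability at least $2/3$.

We write
$$\ell=\lceil\log_2N\rceil,\qquad \lambda=C\ell^{14},\qquad x^+=\max(x,0),$$
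where $C$ is a sufficiently large absolute constant. Constants hidden in the proofs do not depend on $C$.

## Trunks and Subgames

Once the strategies of some types are fixed, the remaining types interact only within connected components.

**Definition 1.** A *trunk* is a set $X$ of types. Its *subgames* are the components of $G-X$. The *size* of a set of types is the sum of their degrees in $G$. We write $\tau_w$ for the least number of types in a trunk whose subgames all have size at most $w$.

With an empty trunk, the subgames are the common knowledge components. In general the definition is looser than that of Burch et al., because one trunk type may border several subgames.

For example, deal each player one of $k$ hands independently. Then $G=K_{k,k}$ and $N=k^2$. Putting one player's hands in the trunk leaves subgames of size $k$. Any smaller trunk leaves a connected graph on more than $k$ types. Hence $\tau_w=k$ for $k\le w\le k^2$.

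Our lower bounds assume
$$a\ge C\ell^2,\qquad w\ge\lambda,\qquad \epsilon\le\frac{\tau_w}{\lambda N}.\tag{1}$$
They are trivial when $\tau_w<\lambda$, so their proofs assume $\tau_w\ge\lambda$. In particular, $N$ is large.

## Hiding a Puzzle in the Payoffs

We first show that a structure with a large trunk can always carry the following problem.

**Definition 2.** A *puzzle* consists of $R$ disjoint *bins* of $b$ deals each, grouped into *blocks* of $n$ bins, where $n$ is a power of two. Independently in each bin $r$, a uniformly random deal is marked with a uniformly random sign $\xi_r$. The *label* of a deal is its sign if it is marked, and 0 otherwise. The *answer* is $y=H\xi$, where $H$ applies the normalised $n\times n$ Hadamard matrix to each block.

The matrix $H$ is orthogonal, with entries $\pm n^{-1/2}$ inside each block. Thus each sign is expensive to find, and each answer coordinate depends equally on all signs in its block.

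**Lemma 1.** *Assume (1) and $\tau_w\ge\lambda$. There is a puzzle on the deals of $G$ with*
$$R=\Omega(\tau_w/\ell^5),\qquad nb\ge W:=w/(192\ell^2),$$
*together with types $v_r$, real functions $f_r$, and a rule determining each $U_e$ from $e$ and its label, such that the following holds. With probability at least $5/6$ over the labels, every $\epsilon$-solution $\sigma$ satisfies*
$$\sum_{r=1}^R\big(f_r(\sigma(v_r))-y_r\big)^2\le R/16.\tag{2}$$

The appendix proves this lemma. An algorithm with error $\epsilon$ therefore achieves (2) with probability at least $1/2$. In each lower bound we fix its random string so that this remains true over the labels alone.

Next we limit how much a few stored bits can help. Consider a decision tree that reads labels and then gives guesses $\hat y_r$ for $r$ in a set $J$. Let $q_r$ be the number of distinct deals it reads in bin $r$, and let $g_r\in\{0,1\}$ indicate that it read the mark. Put $\theta_r=|J\cap\operatorname{block}(r)|/n$. For fixed weights $\alpha_r\in[0,1]$, define
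$$F=|J|-\sum_r\theta_rg_r,\qquad Z_1=\frac F4-\sum_{r\in J}(\hat y_r-y_r)^2,\qquad Z_2=\sum_r\alpha_r\Big(g_r-\frac{6q_r}b\Big).$$
Here $Z_1$ measures luck in guessing, and $Z_2$ measures luck in searching.

**Lemma 2.** *If the tree is chosen from a fixed list of $2^s$ trees by an arbitrary function of the labels, then $\mathbb E Z_1^+$ and $\mathbb E Z_2^+$ are $O(s+1)$.*

**Proof.** By a union bound, it suffices to show that for each fixed tree both variables exceed $t\ge0$ with probability at most $2e^{-\Omega(t)}$.

For $Z_1$ we use Corollary 2.4 of Rudelson and Vershynin (2013), which they credit to Latała et al. For independent uniform signs $\xi$, a nonzero matrix $A$, and any vector $z$,
$$\Pr\big[\|A\xi-z\|^2<\|A\|_F^2/4\big]\le2\exp\big(-\Omega(\|A\|_F^2/\|A\|^2)\big).$$
Condition on the leaf reached. The unread signs are still independent and uniform. The submatrix of $H$ with rows $J$ and columns $\{r:g_r=0\}$ has operator norm at most 1 and squared Frobenius norm $F$. The event $Z_1>t$ requires both $F>4t$ and squared error below $F/4$, which gives the tail bound.

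For $Z_2$, call a read *early* if fewer than $b/2$ deals of its bin were read before it. Let $g'_r$ indicate that an early read found the mark, so $g_r\le g'_r+2q_r/b$. An early read finds the mark with conditional probability at most $2/b$. For $\alpha\in[0,1]$,
$$\big(1+2(e^\alpha-1)/b\big)e^{-4\alpha/b}\le1.$$
Hence $\exp\sum_r\alpha_r(g'_r-4q_r/b)$ is a supermartingale as the reads proceed. This gives $\mathbb Ee^{Z_2}\le1$, and Markov's inequality finishes the proof. ∎

## The Summary Needed for Re-Solving

A *re-solving scheme* computes a summary of $s$ bits from all the payoffs, with unlimited resources. It also has a fixed partition of the types into groups, with one procedure per group. Each procedure receives the summary, makes its own adaptive queries, and outputs the strategies of its group. The scheme has *overlap $h$* if, on every input, each deal is read by at most $h$ procedures.

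Re-solving disjoint subgames has overlap 1. The next theorem records what this achieves. Its proof uses the idea of Sokota et al. (2023) that regularisation makes re-solving safe without counterfactual values.

**Theorem 1.** *For every $G$, $a$, $w$, and $0<\epsilon<1$, there is a scheme with error $\epsilon$, overlap 1, at most $w$ queries per procedure, and $s=O(\tau_w\,a\log(aN/\epsilon))$.*

**Proof.** Write the expected payoff as $\sigma_1^{\mathsf T}A\sigma_2$, and let $B\sigma=(A\sigma_2,-A^{\mathsf T}\sigma_1)$. The map $B$ is skew-symmetric, with $\|B\|\le a$. The two exploitabilities sum to
$$\operatorname{gap}(\sigma)=\max_{\sigma'}\langle B\sigma,\sigma-\sigma'\rangle,$$
which is 1-Lipschitz in the $\ell_1$ norm.

Let $\mu=\epsilon/(4N)$, and let $\sigma^*$ be the unique saddle point after adding $\frac\mu2(\|\sigma_1\|^2-\|\sigma_2\|^2)$ to the payoff. It satisfies
$$\langle B\sigma^*+\mu\sigma^*,\sigma'-\sigma^*\rangle\ge0\quad\text{for all }\sigma'.$$
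There are at most $2N$ types, so $\operatorname{gap}(\sigma^*)\le2N\mu=\epsilon/2$.

Take a smallest trunk $X$, and store distributions $\tilde\sigma_X$ within Euclidean distance $\delta$ of $\sigma^*_X$. With these fixed, the regularised game splits over the subgames. Each procedure solves one part by reading the deals that meet it. No deal meets two subgames, and trunk types are answered from the summary.

Let $D$ be the difference between the re-solved strategies and $\sigma^*$ outside $X$. Adding the optimality inequalities for the two trunk strategies gives $\mu\|D\|^2\le a\delta\|D\|$. The combined profile therefore has gap at most
$$\epsilon/2+\sqrt{2Na}\,(1+a/\mu)\,\delta.$$
Using $O(\log(aN/\epsilon))$ bits per stored probability makes this at most $\epsilon$. ∎

No other choice of summary or regions does substantially better at small overlap.

**Theorem 2.** *For every $G$, under (1), a scheme with error $\epsilon$, overlap $h\ge1$, and at most $w/\lambda$ queries per procedure has*
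$$s+1\ge\frac{\tau_w}{\lambda h}.$$

**Proof.** Use the payoffs of Lemma 1. Select each procedure independently with probability $\kappa=1/(48h)$. Let $J$ contain those $r$ for which $v_r$ belongs to a selected procedure, and guess $\hat y_r=f_r(\sigma(v_r))$.

For a fixed selection, running the selected procedures is one of $2^s$ decision trees, chosen by the summary. The set $J$ is fixed too, so Lemma 2 applies with $\alpha_r=\theta_r$. Let $\phi_r$ be the fraction of the $nb$ deals in $r$'s block that are read. Since $\sum_r\theta_rq_r/b=\sum_{r\in J}\phi_r$,
$$Z_1+\frac{Z_2}4=\sum_{r\in J}\Big(\frac{1-6\phi_r}4-(\hat y_r-y_r)^2\Big).\tag{3}$$

Now fix labels on which (2) holds, and average over the selection. Condition on $r\in J$. The procedure for $v_r$ reads at most $w/\lambda\le nb/48$ deals. Each deal is read by another selected procedure with probability at most $h\kappa=1/48$. So the conditional mean of $\phi_r$ is at most $1/24$, and (3) has mean at least
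$$\kappa(3R/16-R/16)=\kappa R/8.$$

These labels have probability at least $1/2$. Therefore
$$\kappa R/16\le\mathbb E\big[Z_1^++Z_2^+/4\big]=O(s+1),$$
and the bound on $R$ completes the proof. ∎

Suppose that $a\ge C\ell^2$ and the allowed overlap are polylogarithmic, and take $\epsilon=1/(\lambda N)$. The least summary size $s^*(q)$ for $q\ge1$ queries per procedure then satisfies, on every structure,
$$\frac{\tau_{\lambda q}}{\operatorname{polylog}N}-1\ \le\ s^*(q)\ \le\ \tau_q\operatorname{polylog}N.$$

The accuracy requirement in (1) is also nearly sharp when the maximum degree $\Delta$ is small. Treating all deals that meet the trunk as having payoff zero gives error $2\Delta\tau_w/N$ with no summary at all.

## The Memory Needed for Solving

A *solver* makes at most $T$ queries and keeps at most $M$ bits between queries. It writes each type's strategy once, in any order, to a write-only output. It may know the step number, and its initial memory may be any function of the payoffs. There is no restriction on rereading deals.

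**Theorem 3.** *For every $G$, under (1), a solver with error $\epsilon$ satisfies*
$$(T+w)(M+1)\ge\frac{w\,\tau_w}{\lambda}.$$

**Proof.** Use the payoffs of Lemma 1, and let $q=\lfloor W/24\rfloor=\Theta(w/\ell^2)$. Divide the run into at most $T/q+1$ stages of at most $q$ queries. Each stage is one of $2^M$ decision trees, chosen by the memory at its start. Its set $J$ consists of those $r$ for which it outputs $\sigma(v_r)$.

Take all $\alpha_r=1$. In a stage, $\sum_rg_r\le6q/b+Z_2^+$ and $\theta_r\le\min(1,|J|/n)$. Hence
$$\sum_r\theta_rg_r\le\frac{6q|J|}{nb}+Z_2^+\le\frac{|J|}4+Z_2^+,$$
and so
$$Z_1^++\frac{Z_2^+}4\ge\frac{3|J|}{16}-\sum_{r\in J}(\hat y_r-y_r)^2.$$
When (2) holds, the right sides sum to at least $R/8$ over the stages. Taking expectations and applying Lemma 2 gives $R/16=O\big((T/q+1)(M+1)\big)$. Thus $(T+q)(M+1)=\Omega(w\tau_w/\ell^7)$. ∎

In the other direction, this says that an efficient solver implies that a decomposition exists.

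**Theorem 4.** *Let $a\ge C\ell^2$ and $0<\epsilon<1$. Suppose some solver for $G$ has error $\epsilon$, with $T$ queries and $M$ bits. Put*
$$w=\lambda+\frac{4(1+T/N)(M+1)}{\epsilon}.$$
*Then $\tau_w<\lambda\epsilon N$. If $G$ has maximum degree $\Delta$, solving the subgames of a smallest such trunk in isolation gives error $2(\Delta\lambda+1)\epsilon$. This reads each deal at most once and uses $O(wa^2\log(2/\epsilon))$ bits.*

**Proof.** If $M+1>\epsilon N/2$, then $w>2N$ and $\tau_w=0$. Otherwise, suppose that $\tau_w\ge\lambda\epsilon N$. Theorem 3 applies and gives $(T+w)(M+1)\ge w\epsilon N$. Then $T(M+1)\ge w\epsilon N/2$, contradicting the choice of $w$.

At most a $\Delta\lambda\epsilon$ fraction of the deals meet the trunk. Replace their payoffs with zero, and round the other payoffs to within $\epsilon$. The resulting game splits into independent subgames, which we load and solve one at a time. Every expected payoff has changed by at most $(\Delta\lambda+1)\epsilon$, so the error is at most twice that. ∎

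**Corollary 1.** *Consider a sequence of structures with $N\to\infty$, $\Delta\le N^{o(1)}$, and $C\ell^2\le a\le N^{o(1)}$. For each $\gamma\ge0$, the following are equivalent.*

1. *For every sequence $\epsilon=N^{-o(1)}$, there are solvers with error $\epsilon$, at most $N^{1+o(1)}$ queries, and at most $N^{\gamma+o(1)}$ bits.*
2. *For every sequence $\eta=N^{-o(1)}$, one can delete at most $\eta N$ deals so that each common knowledge component has at most $N^{\gamma+o(1)}$ deals.*

**Proof.** Given the first statement, apply Theorem 4 with $\epsilon=\eta/(\Delta\lambda)$ and delete the deals meeting the trunk. Given the second, take $\eta=\epsilon/4$, round the payoffs to within $\eta$, and solve the components separately. ∎

The second statement is a quantitative form of hyperfiniteness, a property used by local graph algorithms (Hassidim et al. 2009). As with CFR-D, we treat the split as given and do not charge for finding it.

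## Examples

In these examples $a\ge C\ell^2$ and the overlap are polylogarithmic, and $\epsilon=1/(\lambda N)$. We omit polylogarithmic factors.

**Independent hands.** With $k$ hands each, $\tau_w=k$ for $k\le w\le N$. A summary needs $k$ bits even if every procedure may read a $1/\lambda$ fraction of the game. A solver with nearly linearly many queries also needs $k$ bits. Keeping a few numbers per hand, as Burch et al. do, is therefore of the right order.

**Grids.** Let $G$ be a $d$-dimensional cubic grid, for fixed $d$, with the players on alternate vertices. Then $\tau_w=\Theta(N/w^{1/d})$ for $w$ up to a small constant times $N$. Cutting into cubes gives the upper bound. For the lower bound, a component on $m\le w$ vertices sends $\Omega(m/w^{1/d})$ edges into the trunk (Bollobás and Leader 1991).

By Theorems 1 and 2, the least possible sum of summary size and queries per procedure is $N^{d/(d+1)}$. The square-root saving is thus optimal on a path. It is unattainable on a square grid, where the exponent is exactly $2/3$.

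## Conclusions

In one-round games with enough actions, the trunk size $\tau_w$ constrains methods that make no use of subgames. At high accuracy, it determines the summary needed for re-solving with small overlap on every information structure. On sparse structures, decomposition also attains the best memory exponent for almost linear time solving at errors $N^{-o(1)}$.

Three questions remain open. We do not know whether the factor $h$ in Theorem 2 is necessary. We have not matched Theorem 3 on all dense structures. Finally, we have no corresponding theorem for every multi-round game tree, where players can steer away from the hard parts of the structure.

## Appendix: Proofs

We prove Lemma 1 in three steps. Lemma 3 turns linear constraints placed on $G$ into payoffs. Lemma 4 finds trees and paths on which to place constraints. We then use the trees to collect the puzzle's signs and the paths to compute its answer.

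A linear system has *load $c$* on $G$ if the following hold.

- Each variable is nonnegative and is assigned to a player 1 type.
- Each constraint is assigned to a player 2 type $j$ and has the form $\sum_xA_x\,x+\sum_{e\ni j}\beta_e\le0$. Here $|A_x|,|\beta_e|\le1$, and only variables assigned to neighbours of $j$ occur.
- No type is assigned more than $c$ variables or constraints.

The *violation* of a constraint is the positive part of its left side. An equation counts as two constraints.

**Lemma 3.** *Given a system of load $c\le a-1$, there are payoffs in which $U_e$ depends only on the coefficients $A_x$ and on the constants $\beta_e$ of deal $e$, with the following property. If the system has a solution with values in $[0,1]$, every $\epsilon$-optimal strategy of player 1 defines values in $[0,c]$ with total violation at most $c(c+1)N\epsilon$. Each value depends only on the strategy at its own type.*

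**Proof.** Give each type one action for each of its variables or constraints, and call its other actions idle. The value of a variable is $c$ times the probability of its action. Any values in $[0,1]$ can be realised. For each adjacent pair of types, designate one deal joining them.

If player 2 idles, the payoff is zero. If player 2 chooses a constraint, the payoff at deal $e$ is $\beta_e/(c+1)$, plus $cA_x/(c+1)$ when $e$ is designated and player 1 chooses variable $x$.

A best response earns the sum, over player 2 types, of the largest violation at that type, divided by $(c+1)N$. Feasibility makes the game value zero. Each type has at most $c$ constraints, which gives the bound. ∎

The next lemma uses two published results. A *separation* of a graph is a partition $(A,Y,B)$ of its vertices with no edge between $A$ and $B$. Parts may be empty.

**Flows and vertex cuts** (Leighton and Rao 1999; Feige, Hajiaghayi, and Lee 2008). *Let $\nu$ be a distribution on a graph with at most $2N$ vertices. Suppose every separation has $|Y|\ge k'\,\nu(A\cup Y)\,\nu(B\cup Y)$, where $k'>0$. Then there are random $u$–$v$ paths $\pi_{uv}$ such that, for independent $u,v\sim\nu$, each vertex lies on $\pi_{uv}$ with probability $O(\ell/k')$.*

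**Confluent flows** (Chen et al. 2007). *Suppose nonnegative vertex demands can be routed fractionally to at most $m$ sinks, with at most $Q$ units starting at or entering any vertex. Then the vertices of positive demand can be covered by vertex-disjoint trees, each rooted at a sink and having total demand at most $(1+\ln m)Q$.*

**Lemma 4.** *Let $P$ be a connected subgraph of $G$ with nonnegative vertex weights $\omega$, not all zero. Let $k$ be the least number of vertices whose removal leaves only components of weight at most $\omega(P)/2$. For some power of two $n=\Omega(k/\ell^3)$, the graph $P$ contains $n$ vertex-disjoint rooted trees such that:*

1. *each root has positive weight, and each tree has weight at least $\omega(P)/(96\ell^2n)$;*
2. *any pairing of the roots can be joined by paths in $P$, with at most $9\ell$ paths through each vertex.*

**Proof.** *A well-connected core.* We remove sparse cuts, as in Chekuri, Khanna, and Shepherd (2005). Start with $K=P$. While $\omega(K)>\omega(P)/2$ and $K$ has a separation with
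$$\omega(A)\le\omega(B),\qquad |Y|<k\,\omega(A\cup Y)/\omega(P),$$
replace $K$ by the subgraph induced on $B$. The sets $A\cup Y$ are disjoint, so the sets $Y$ contain fewer than $k$ vertices in total. Each discarded $A$ has weight at most $\omega(P)/2$. By the definition of $k$, the process must therefore end with $d:=\omega(K)>\omega(P)/2$.

The distribution $\nu=\omega/d$ on $K$ satisfies the flow-cut hypothesis with $k'=k/2$. So there is an integer $m$, with $1\le m\le k$ and $m=\Omega(k/\ell)$, such that each vertex lies on the random path with probability at most $1/m$.

*Sinks.* A sum $S$ of independent $[0,1]$ variables satisfies $\Pr[S\ge2\,\mathbb ES+t]\le e^{-t}$. Define $\psi_z(v)=\Pr_{u\sim\nu}[z\in\pi_{uv}]$, and draw sinks $u_1,\dots,u_m$ independently from $\nu$. The sum $\sum_i\psi_z(u_i)$ has mean at most 1. By a union bound, we can fix the sinks so that
$$\sum_i\psi_z(u_i)\le3\ell\quad\text{for every vertex }z.\tag{4}$$

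*Trees.* Let each vertex $u$ of $K$ send $\omega(u)/m$ units to each $u_i$, split according to the distribution of $\pi_{uu_i}$ and stopping at the first sink met. By (4), at most $3\ell d/m$ units use any vertex. The confluent flow theorem gives at most $m$ disjoint trees of total weight $d$, each of weight at most $6\ell^2d/m$.

Trees lighter than $d/(2m)$ carry at most half of this weight. Hence at least $m/(12\ell^2)$ trees have weight at least $d/(2m)$. Keep $n$ of them, where $n$ is the largest possible power of two. Then $n\ge m/(24\ell^2)$, which gives the first property.

*Paths.* Following Valiant (1982), we route through random intermediate points. For each pair of roots $v,v'$, independently draw $u\sim\nu$ and take a simple $v$–$v'$ path inside $\pi_{uv}\cup\pi_{uv'}$. By (4), the expected number of paths through any vertex is at most $3\ell$. The same tail bound and a union bound give a choice with at most $9\ell$ everywhere. ∎

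**Proof of Lemma 1.**

*Choosing pieces.* We build a trunk in rounds. In each round, call a remaining component $P$ a *piece* if its size exceeds $w$. Choose a player whose types carry at least half of that size, and call this the *heavy side*. Let $\omega$ be the degree in $G$ on the heavy side and zero on the other side, so $\omega(P)>w/2$. Remove a smallest set of vertices that leaves components of weight at most $\omega(P)/2$. Let $k_P$ be the number removed.

Each new component has at most $3/4$ of the size of $P$, so there are $O(\ell)$ rounds. The removed vertices form a trunk for size $w$, and therefore $\sum_Pk_P\ge\tau_w$.

Apply Lemma 4 to every piece, obtaining $n_P$ trees. Classify the pieces by round, by heavy side, by $n_P$, and by whether the piece is a single vertex. There are $O(\ell^2)$ classes, so one class has
$$R:=\sum_Pn_P=\Omega(\tau_w/\ell^5).$$
Keep only this class. Its pieces are vertex-disjoint and share one value $n$. By symmetry, assume that their heavy side is player 2.

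Each tree has weight at least $W/n$. Make a bin from $b=\lceil W/n\rceil$ deals whose player 2 endpoints lie in the tree. These bins are disjoint, and the bins of one piece form a block.

*Single vertices.* If the pieces are single vertices, then $n=1$ and $y=\xi$. Let $v_r$ be the vertex of piece $r$, and name two of its actions $+$ and $-$. At the marked deal, pay player 2 one unit for choosing $\xi_r$ and zero otherwise. All other payoffs are zero.

Let $f_r$ be the probability of $+$ minus the probability of $-$. If $\delta_r$ is the probability of not choosing $\xi_r$, then $\epsilon$-optimality gives $\sum_r\delta_r\le N\epsilon$. The total squared error is at most $4N\epsilon\le R/16$, as required. From now on, every piece has at least two vertices.

*Paths and homes.* Let $L=\log_2n$, and index the bins of each block by $L$-bit strings. At level $t\in\{1,\dots,L\}$, pair each $r$ with the index $r'$ that differs from it in bit $t$. Join the corresponding roots by paths from Lemma 4.

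The roots are player 2 types. Give each root $r$ a *home*, which is a neighbouring player 1 type in its piece. If $n\ge2$, use the next vertex on its level 1 path. If $n=1$, use any neighbour in the piece. No vertex is the home of more than $18\ell$ roots.

*Collecting a sign.* Treat the home of $r$ as an extra parent above the root of tree $r$. Give this parent fresh variables $x_r^+,x_r^-$. Give each player 1 vertex $v$ in the tree variables $x_v^+,x_v^-$. Superscripts in this step denote signs.

For each player 2 vertex $j$ in the tree, with parent $p$, and for each sign $\varsigma$, place at $j$ the constraint
$$x_p^\varsigma\ \ge\sum_{v\text{ child of }j}x_v^\varsigma+\sum_{e\ni j}\mathbf 1[e\text{ has label }\varsigma].$$
At the root, also require $x_r^++x_r^-\le1$.

The tree has exactly one marked deal. Setting the variables of sign $\xi_r$ to 1 on the path above it, and all others to 0, is therefore feasible.

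Conversely, suppose these constraints have total violation $V_r$. Summing along that path and using nonnegativity gives $x_r^{\xi_r}\ge1-V_r$. Together with $x_r^++x_r^-\le1+V_r$, this gives
$$|x_r^+-x_r^--\xi_r|\le3V_r.\tag{5}$$
This step uses a constant number of variables or constraints at each tree vertex, whatever its degree.

*Computing the answer.* The fast Hadamard transform factors $H$ as $Q_L\cdots Q_1$. Each orthogonal map $Q_t$ sends a level $t$ pair $(z,z')$ to $\big((z+z')/\sqrt2,\,(z-z')/\sqrt2\big)$.

Represent a signed quantity $z$ by a variable $x$ through $z=\ell(2x-1)$. Put quantities $z_r^0,\dots,z_r^L$ at the home of $r$. At root $r$, impose
$$z_r^0=x_r^+-x_r^-,\qquad z_r^t=(Q_tz^{t-1})_r\quad(1\le t\le L).$$
The second equation needs the partner's value $z_{r'}^{t-1}$. Supply it by a chain of copies along the level $t$ path, starting from the home of $r'$. Each player 1 vertex of the path holds a fresh copy, and each player 2 vertex before root $r$ equates consecutive copies. Root $r$ uses the last copy. Every equation has its own chain.

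After these equations are divided by $2\ell$, all coefficients and constants have absolute value at most 1. Assign each fixed constant to any deal at the constraint's type.

There are at most $\ell$ levels, each with at most $9\ell$ paths through a vertex. Each home serves $O(\ell)$ roots, with $O(\ell)$ variables for each. So the whole system has load $c=O(\ell^2)$, and Lemma 3 applies. The resulting matrix $U_e$ depends on the labels only through the label of $e$.

*Feasibility.* Each intended value of $z_r^t$ is the inner product of $\xi$ with a unit vector. There are at most $N(\ell+1)$ such values. By Hoeffding's inequality, they all lie in $[-\ell,\ell]$ except with probability
$$2N(\ell+1)e^{-\ell^2/2}\le1/6.$$
When they do, the system has a solution in $[0,1]$.

*Accuracy.* In that event, take any $\epsilon$-solution. By Lemma 3, it defines values with total violation $V=O(\ell^4N\epsilon)$. Let $\hat z^t$ be the signed quantities they represent, and set $f_r=\hat z_r^L$. This depends only on the strategy at the home of $r$, which we take as $v_r$. Define
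$$\eta^0=\hat z^0-\xi,\qquad\eta^t=\hat z^t-Q_t\hat z^{t-1}.$$
Using (5) and summing along each chain gives $\sum_t\|\eta^t\|_1=O(\ell V)$. All variables lie in $[0,c]$, so $\|\eta^t\|_\infty=O(\ell^3)$. Hence $\sum_t\|\eta^t\|^2=O(\ell^4V)$. Since each $Q_t$ is orthogonal,
$$\|\hat z^L-H\xi\|^2\le(L+1)\sum_t\|\eta^t\|^2=O(\ell^9N\epsilon).$$
By (1), this is $O\big(\tau_w/(C\ell^5)\big)$. It is at most $R/16$ when $C$ is large enough, which proves (2). ∎
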